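# Reaching the Kesten–Stigum Threshold under Node Corruptions: An Elementary Proof for All Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, d'Orsi, Hua and Steurer proved that weak recovery in the two-community stochastic block model is possible in polynomial time down to the Kesten–Stigum threshold, even when a small constant fraction of the nodes is corrupted. We give a short, self-contained proof of their theorem. One argument covers every average degree, and also $\mathbb Z_2$ synchronization. It uses no sum-of-squares relaxation and imports no theorem about random graphs or random matrices.

The main step is a second-moment calculation showing that the generating function of self-avoiding paths inverts the Bethe Hessian, up to an error of bounded Frobenius norm.

## 1 Introduction

The stochastic block model is the basic example of a random graph with hidden communities. We consider its simplest version.

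**Definition 1.1 (Balanced two-community stochastic block model).** Let $x^*\in\{\pm1\}^n$ satisfy $\sum_i x^*_i=0$. In a graph $G^0\sim\mathsf{SBM}_{d,\varepsilon}(x^*)$, the edges $ij$ appear independently, with probabilities $p_{ij}=(1+\varepsilon x_i^*x_j^*)d/n\le 1$.

**Definition 1.2 (Weak recovery).** An estimator $\hat x\in\{\pm1\}^n$ weakly recovers $x^*$ if $\mathbb E\langle\hat x,x^*\rangle^2\ge\Omega(n^2)$.

Weak recovery can be done efficiently when $\varepsilon^2d>1$ and is impossible when $\varepsilon^2d<1$ [DKMZ11, Mas14, MNS15, MNS18]. The boundary is the *Kesten–Stigum (KS) threshold*. Liu and Moitra [LM22] studied recovery against the following adversary.

**Definition 1.3 (Node corruption).** A graph $G$ is a $\mu$-corruption of $G^0$ if the two graphs coincide after some set of at most $\mu n$ vertices is deleted from both. The adversary who chooses $G$ may see $G^0$ and $x^*$.

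Ding, d'Orsi, Hua and Steurer [DdHS23] showed that the KS threshold can still be reached against this adversary. Their proof treats large and bounded degrees with different algorithms, and each case rests on a difficult earlier theorem.

### 1.1 Results

We reprove the main result of [DdHS23].

**Theorem 1.4.** *For every $\delta>0$ there are $\mu_\delta,c_\delta>0$ and a randomized polynomial-time algorithm with the following guarantee. Let $n>1$, $d>1$ and $\varepsilon\in(0,1)$ satisfy $\varepsilon^2d\ge1+\delta$, and let $x^*$ be balanced. Given $d$, $\varepsilon$ and a $\mu_\delta$-corruption of $G^0\sim\mathsf{SBM}_{d,\varepsilon}(x^*)$, the algorithm outputs $\hat x\in\{\pm1\}^n$ with*
$$\mathbb E\langle\hat x,x^*\rangle^2\ge c_\delta n^2 .$$

The constants depend on $\delta$ alone, and $d$ may grow with $n$ at any rate. The same proof gives the second result of [DdHS23].

**Theorem 1.5 ($\mathbb Z_2$ synchronization, proved in Appendix B).** *Let $x^*\in\{\pm1\}^n$ and $\sigma\ge\sqrt{1+\delta}$. Let $A^0=\sigma x^*x^{*\top}+N$, where $N$ is symmetric with independent $\mathcal N(0,n)$ entries on and above the diagonal. Given $\sigma$ and a matrix obtained by changing at most $\mu_\delta n$ rows of $A^0$ and the matching columns, a polynomial-time algorithm outputs $\hat x\in\{\pm1\}^n$ with $\mathbb E\langle\hat x,x^*\rangle^2\ge c_\delta n^2$.*

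## 2 Related previous work

**Edge corruptions.** Montanari and Sen [MS16] showed that the basic semidefinite program (SDP) approaches the KS threshold as the degree grows. Robust recovery for bounded degree is due to Ding, d'Orsi, Nasser and Steurer [DdNS22]. Mohanty, Raghavendra and Wu [MRW24] simplified it using the Bethe Hessian of [SKZ14].

Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHM+26] obtain optimal accuracy, starting from an SDP for the Bethe Hessian over delocalized matrices. Theirs is the closest earlier program to ours. Both [MRW24] and [HHM+26] fix $d$ and rely on the analysis of the nonbacktracking spectrum by Bordenave, Lelarge and Massoulié [BLM18]. For the Bethe Hessian without corruptions, see [DM26].

**Node corruptions.** The papers [LM22, DHL+25] give sharp error rates when $\varepsilon^2d$ is large. Acharya, Jain, Kamath, Suresh and Zhang [AJK+22] estimate the density of a node-corrupted random graph by deleting vertices sampled from a top eigenvector. Ivkov and Schramm [IS25] clean dense matrices in a similar way. We use this filter and include its short analysis.

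**Counting outliers by zeros.** Mohanty and Rajaraman [MR25] bound outlier eigenvalues with Jensen's formula; see also [BCG22]. They estimate the second moment of a determinant. For symmetric matrices this loses a constant factor, so it does not reach the KS threshold. Their Remark 2.3 suggests multiplying the determinant by a well-chosen holomorphic function.

Passing from zeros to negative eigenvalues of the Bethe Hessian is a known continuity argument [FM17, MRW24]. Self-avoiding paths were used for this model in [Mas14, MNS18, HS17], and test vectors built from walks of constant length appear in [MRW24].

## 3 Techniques

After centering and scaling, the uncorrupted adjacency matrix is close to $W+\lambda\bar x\bar x^\top$. Here $W$ is noise, $\bar x=x^*/\sqrt n$ and $\lambda=\varepsilon\sqrt d>1$. We work with the Bethe Hessian $H_s(W)$, a quadratic polynomial in $s$, and fix $t$ with $1/\lambda<t<1$.

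**An approximate inverse.** Let $R(s)$ be the generating function of self-avoiding paths weighted by $W$. In the product $H_s(W)R(s)$ almost every term cancels. What remains is a multiple of the identity plus a sum of nearly orthogonal terms, whose Frobenius norm is $O(1)$ for fixed $|s|<1$. This estimate has three consequences.

1. Jensen's formula for $\det(H_s(W)R(s))$ shows that $H_t(W)$ has $O(1)$ negative eigenvalues.
2. The same formula bounds $W$ in terms of its row norms, which is what the filter needs.
3. The vector $v\approx R(t)\bar x$ is mapped by $M=t\lambda\bar x\bar x^\top-H_t(W)$ almost exactly to a positive multiple of $\bar x$.

**Push-out without knowing the optimum.** We maximize $\langle M,X\rangle$ over delocalized matrices $0\preceq X\preceq I$. If $X\bar x\approx0$, then $XMv\approx0$. In that case the direction $v$ can be added to $X$ with no cross term, and the objective increases. So every near-optimal $X$ correlates with $\bar x$.

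This argument needs only a constant upper bound on the optimum. We therefore never have to rule out spurious outliers, which is the difficult part of a sharp spectral analysis.

**Robustness.** Deleting a few vertices barely changes the objective on delocalized matrices. The filtered graph and the uncorrupted graph coincide after a few deletions, so their objectives are close.

**Comparison with earlier proofs.** For large $d$, the proof in [DdHS23] combines a degree-4 sum-of-squares program with the theorems of [MS16] and [FO05]. For bounded $d$, it reduces node corruptions to edge corruptions and applies [DdNS22]. The simplest earlier route we know replaces [DdNS22] by [MRW24] and [BLM18], and keeps the rest.

The proof below uses none of these results and has no case distinction. To our knowledge, its new steps are the approximate inverse and its use in Jensen's formula (Lemmas 6.1 and 6.2), and the exchange argument (Lemma 5.3).

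## 4 Preliminaries and Notations

**Matrix notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $Z_S$ equals $Z$ on $S\times S$ and vanishes elsewhere. For symmetric $Z$, let $D(Z)$ be the diagonal matrix with entries $\sum_jZ_{ij}^2$. The *Bethe Hessian* of $Z$ is
$$H_s(Z)=(1-s^2/d)\,I-sZ+s^2D(Z).$$
A positive diagonal matrix $Q$ *dominates* $Z$ if $-Q\preceq Z\preceq Q$ and $D(Z)\preceq Q$.

**Normalization.** We may assume $\delta\le1$. Keep each edge of the input independently with probability $(1+\delta)/(\varepsilon^2d)$. Applying the same coins to $G^0$ shows that the result is a $\mu_\delta$-corruption of a block model with $\varepsilon^2d=1+\delta$, in which still $d>1$. So from now on
$$\lambda:=\varepsilon\sqrt d=\sqrt{1+\delta},\qquad t:=\lambda^{-1/2},\qquad t<1<t\lambda .$$
Unless another dependence is shown, all constants depend only on $\delta$, and $o(1)$ is uniform in $d$. We assume $n\ge n_0(\delta)$. For smaller $n$, a uniformly random $\hat x$ has $\mathbb E\langle\hat x,x^*\rangle^2=n\ge n^2/n_0$.

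**Stochastic block model notations.** Let $A^0$ and $A$ be the adjacency matrices of $G^0$ and $G$. Define matrices with zero diagonal by
$$Y_{ij}=\frac{A_{ij}-d/n}{\sqrt d},\qquad Y^0_{ij}=\frac{A^0_{ij}-d/n}{\sqrt d},\qquad W_{ij}=\frac{A^0_{ij}-p_{ij}}{\sqrt d}.$$
With $\bar x=x^*/\sqrt n$ we have
$$Y^0=W+\lambda(\bar x\bar x^\top-I/n).\tag{4.1}$$
Put $D=D(W)$, $\omega_{ij}=\mathbb EW_{ij}^2$ and $B_{ij}=\mathbb EW_{ij}^3$. The entries of $W$ above the diagonal are independent and centered. Beyond this, we use only the following facts.

**Claim 4.1.**

- (a) $\sum_j\omega_{ij}\le1$, and $\mathbb E|W_{ij}|^m\le2/n$ for $m=2,3,4$.
- (b) $\mathbb E\exp(D_{ii})\le e^2$.
- (c) $\mathbb E(W_{ij}^3-W_{ij}/d)^2\le16/n^2$.
- (d) $B\bar x=\kappa\bar x$ for some $\kappa$ with $|\kappa|\le\lambda/d+2/n$.

*Proof.* Part (a) follows from $|W_{ij}|\le1$, $\omega_{ij}\le p_{ij}/d$ and the balance of $x^*$. Part (b) follows from (a) and the inequality $e^z\le1+2z$ on $[0,1]$.

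For (c), both $\xi=1-p$ and $\xi=-p$ satisfy $|\xi^3-\xi|\le2p$. Hence $|W_{ij}^3-W_{ij}/d|\le2p_{ij}d^{-3/2}\le4/n$.

For (d), let $h(p)=p(1-p)(1-2p)$ and $p_\pm=(1\pm\varepsilon)d/n$. Then $B_{ij}=d^{-3/2}h(p_{ij})$ for $i\ne j$, so
$$\kappa=d^{-3/2}\big[(\tfrac n2-1)h(p_+)-\tfrac n2h(p_-)\big].$$
The bound follows because $h(0)=0$ and $|h'|\le1$ on $[0,1]$. ∎

**Jensen's formula** [Rud87, Theorem 15.18]. Let $f$ be holomorphic near the disc $|s|\le r$, with $f(0)=1$. Summing over its zeros $z$ in the disc, with multiplicity,
$$\sum_z\log\frac r{|z|}=\frac1{2\pi}\int_0^{2\pi}\log|f(re^{i\theta})|\,d\theta .$$

## 5 Reaching the KS threshold for all degrees

For $X\succeq0$, we measure delocalization by $\nu(X)=(n\sum_iX_{ii}^2)^{1/4}$. This is $n^{1/4}$ times the $\ell_4$ norm of the vector $(\sqrt{X_{ii}})_i$. Our SDP has the feasible set
$$\mathcal K_L=\{X:\ 0\preceq X\preceq I,\ \ \nu(X)\le L\}.$$
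By Cauchy–Schwarz, $\operatorname{Tr}X\le L^2$ on $\mathcal K_L$. The constants $\gamma,L,\rho$ are fixed in the analysis, in that order.

> **Algorithm 5.1.** *Input:* the matrix $Y$ of the corrupted graph.
>
> 1. Set $S=[n]$. While $\|Y_S\|>2\rho$, take a unit eigenvector $z$ of $Y_S$ for an eigenvalue of largest modulus. Sample $i$ with probability $z_i^2$ and delete it from $S$.
> 2. Find $\hat X\in\mathcal K_L$ maximizing $\langle-H_t(Y_S),X\rangle$ up to an additive error $\gamma/16$.
> 3. Round $\hat X$ to $\hat x\in\{\pm1\}^n$ as in Lemma A.1.

The algorithm computes at most $n$ eigenvectors and solves one SDP, so it runs in polynomial time.

### 5.1 Proof of correctness

We compare the objective with the matrix
$$M=t\lambda\,\bar x\bar x^\top-H_t(W).$$
Lemma 5.2 lists what we need from the random graph. The three lemmas after it concern fixed matrices.

**Lemma 5.2 (Proved in Section 6).** *There are constants $C\ge1\ge\gamma>0$ such that the following hold with probability at least $1/2$.*

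1. *Some $Q$ with $\sum_i\exp(Q_{ii}/2)\le Cn$ dominates $Y^0$, and $\|M+H_t(Y^0)\|=o(1)$.*
2. *$\langle M,X\rangle\le C$ whenever $0\preceq X\preceq I$.*
3. *There are a unit vector $u$ and a scalar $a$ with*
$$u^\top Mu\ge\gamma,\qquad\|Mu-a\bar x\|\le\gamma/4,\qquad|a|\le C,\qquad\nu(uu^\top)\le C .$$

**Lemma 5.3 (Push-out).** *Assume items 2 and 3, and let $L=32C^2/\gamma$. If $X\in\mathcal K_L$ maximizes $\langle M,\cdot\rangle$ over $\mathcal K_L$ up to an additive error $\gamma/8$, then $\bar x^\top X\bar x\ge\gamma^2/(64C^2)$.*

*Proof.* Let $\Pi=I-uu^\top$ and $X'=\Pi X\Pi+uu^\top$. Then $0\preceq X'\preceq I$, and
$$\langle M,X'\rangle-\langle M,X\rangle=(1+u^\top Xu)\,u^\top Mu-2u^\top XMu\ \ge\ \frac\gamma2-2C\|X\bar x\| .$$
For each coordinate vector $e_i$,
$$\sqrt{X'_{ii}}\le\|X^{1/2}(e_i-u_iu)\|+|u_i|\le\sqrt{X_{ii}}+2|u_i| .$$
Hence $\nu(X')\le L+2C$. So $\theta X'\in\mathcal K_L$ for $\theta=(1+2C/L)^{-2}\ge1-4C/L$.

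By item 2, replacing $X'$ with $\theta X'$ lowers the objective by at most $4C^2/L=\gamma/8$. Near-optimality of $X$ now gives
$$\frac\gamma8\ \ge\ \frac\gamma2-2C\|X\bar x\|-\frac\gamma8 .$$
Thus $\|X\bar x\|\ge\gamma/(8C)$, and the claim follows from $X\succeq X^2$. ∎

**Lemma 5.4 (Filter, after [AJK+22]).** *Suppose $\|Y_T\|\le\rho$ for a set $T$ that omits at most $\alpha n$ vertices. With probability at least $1/2$, step 1 deletes at most $10\alpha n$ vertices.*

*Proof.* In any round, $Y_Sz=\zeta z$ with $|\zeta|=\|Y_S\|>2\rho$. Write $z=z'+z''$, with $z'$ supported on $S\cap T$ and $z''$ on $S\setminus T$. Taking the inner product with $z'-z''$ gives
$$\zeta\,(\|z'\|^2-\|z''\|^2)=z'^\top Y_Sz'-z''^\top Y_Sz'' .$$
The right side has modulus at most $|\zeta|(\frac12\|z'\|^2+\|z''\|^2)$. Hence $\|z'\|^2\le4\|z''\|^2$.

So each round deletes a vertex outside $T$ with conditional probability at least $1/5$. The expected number of rounds is therefore at most $5\alpha n$, and Markov's inequality finishes the proof. ∎

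**Lemma 5.5 (Deleting few vertices).** *Let $Q$ dominate $Z$, with $\sum_iQ_{ii}^4\le q^4n$. If $U$ omits at most $\beta n$ vertices, where $\beta\le1$, then every $X\in\mathcal K_L$ satisfies*
$$|\langle H_t(Z)-H_t(Z_U),X\rangle|\le4qL^2\beta^{1/8}.$$

*Proof.* For $V\subseteq[n]$, let $\Pi_V$ be the coordinate projection. Hölder's inequality gives
$$w(V):=\|Q^{1/2}\Pi_VX^{1/2}\|_F^2=\sum_{i\in V}Q_{ii}X_{ii}\le(|V|/n)^{1/4}qL^2 .$$
Since $\|Q^{-1/2}ZQ^{-1/2}\|\le1$, Cauchy–Schwarz gives $|\langle\Pi_VZ\Pi_{V'},X\rangle|\le\sqrt{w(V)w(V')}$. Writing $Z-Z_U=\Pi_{U^c}Z+\Pi_UZ\Pi_{U^c}$, we get
$$|\langle Z-Z_U,X\rangle|\le2qL^2\beta^{1/8}.$$

The diagonal matrix $\Delta=D(Z)-D(Z_U)$ satisfies $0\preceq\Delta\preceq Q$ and
$$\operatorname{Tr}\Delta=\|Z-Z_U\|_F^2\le2\sum_{i\notin U}Q_{ii}\le2\beta^{3/4}qn .$$
By Hölder's inequality, $\operatorname{Tr}\Delta^2\le(\operatorname{Tr}\Delta)^{2/3}(\operatorname{Tr}\Delta^4)^{1/3}\le2\beta^{1/2}q^2n$. Hence $0\le\langle\Delta,X\rangle\le2qL^2\beta^{1/4}$. Adding the two bounds proves the lemma. ∎

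**Proof of Theorem 1.4.** Condition on the event of Lemma 5.2, and take $L$ from Lemma 5.3. Set $\mu_\delta=e^{-\rho/2}$, with $\rho\ge1$ chosen below, and fix any $\mu_\delta$-corruption $G$.

Let $T$ be the set of uncorrupted vertices with $Q_{ii}\le\rho$. By item 1, $T$ omits at most $\alpha n$ vertices, where $\alpha=(C+1)e^{-\rho/2}$. Also $\|Y_T\|=\|Y^0_T\|\le\rho$. By Lemma 5.4, with probability at least $1/2$ the set $U=S\cap T$ omits at most $11\alpha n$ vertices. Condition on this event too.

The matrices $Y_S$ and $Y^0$ agree on $U\times U$. The first is dominated by $4\rho^2I$, because $\|Y_S\|\le2\rho$. The second is dominated by $Q$, and item 1 gives $\sum_iQ_{ii}^4\le q_0^4n$ for a constant $q_0$ independent of $\rho$. Apply Lemma 5.5 to both matrices and use $\|M+H_t(Y^0)\|=o(1)$. For all $X\in\mathcal K_L$,
$$|\langle-H_t(Y_S)-M,\,X\rangle|\le4(4\rho^2+q_0)L^2(11\alpha)^{1/8}+o(1)\,L^2 .$$
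Since $\alpha$ decays exponentially in $\rho$, we can fix $\rho$ and $n_0$ so that $11\alpha\le1$ and the right side is at most $\gamma/32$.

Then $\hat X$ maximizes $\langle M,\cdot\rangle$ up to an error $\gamma/16+2\gamma/32=\gamma/8$. Lemma 5.3 gives $\bar x^\top\hat X\bar x\ge c:=\gamma^2/(64C^2)$. The two conditioning events together have probability at least $1/4$, so Lemma A.1 yields
$$\mathbb E\langle\hat x,x^*\rangle^2\ge\frac{c^2}{256L^4}\,n^2 .\qquad∎$$

## 6 Spectral bounds for the uncorrupted graph

This section proves Lemma 5.2.

A *path* of length $|\pi|=k$ is a sequence $\pi=(\pi_0,\dots,\pi_k)$ of distinct elements of $[n]$. Let $W_\pi$ and $\omega_\pi$ be the products of $W_{ij}$ and of $\omega_{ij}$ over its $k$ edges. For a vector $y$, write $y_\pi=y_{\pi_k}$. Define matrices $P_k$ and $R(s)$ by
$$(P_ky)_i=\sum_{|\pi|=k,\ \pi_0=i}W_\pi y_\pi,\qquad R(s)=\sum_{k=0}^{n-1}s^kP_k .$$
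Thus $P_0=I$ and $P_1=W$. We set $P_k=0$ for $k<0$.

Two paths give orthogonal products $W_\pi$ unless they are equal or reverses of each other. So for $k\ge1$ and deterministic coefficients $c_\pi$,
$$\mathbb E\Big(\sum_{|\pi|=k}c_\pi W_\pi\Big)^2\le2\sum_{|\pi|=k}c_\pi^2\,\omega_\pi .\tag{6.1}$$
By Claim 4.1(a), the weights $\omega_\pi$ of the paths of length $k$ with a given first vertex, or a given last vertex, sum to at most $1$. In particular,
$$\sum_{|\pi|=k}\omega_\pi y_\pi^2\le\|y\|^2 .\tag{6.2}$$

### 6.1 An approximate inverse

The coefficient of $s^k$ in $H_s(W)R(s)$ is
$$F_k=P_k-WP_{k-1}+(D-I/d)P_{k-2}.$$
We have $F_0=I$ and $F_1=0$. Since $W^2=P_2+D$, we also have $F_2=-I/d$.

**Lemma 6.1.** *For every $k\ge3$ and every fixed $y\in\mathbb R^n$,*
$$\mathbb E\|(F_k-\mathbf 1_{k=3}B)\,y\|^2\le128k^2\|y\|^2/n .$$
*Consequently $\mathbb E\|F_k\|_F^2=O(k^2)$.*

*Proof.* Fix $i$, and sort the terms of
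$$(WP_{k-1}y)_i=\sum_{|\pi|=k-1,\ \pi_0\ne i}W_{i\pi_0}W_\pi y_\pi$$
by the position of $i$ in $\pi$. The paths that avoid $i$ give $(P_ky)_i$. The paths with $\pi_1=i$ give
$$\sum_{|\pi|=k-2,\ \pi_0=i}\Big(\sum_{j\notin\pi}W_{ij}^2\Big)W_\pi y_\pi .$$
This cancels all of $(DP_{k-2}y)_i$ except the terms with $j\in\{\pi_1,\dots,\pi_{k-2}\}$. Combining the term $j=\pi_1$ with $-(P_{k-2}y)_i/d$, we obtain
$$\begin{aligned}(F_ky)_i={}&\sum_{|\pi|=k-3,\ i\notin\pi}\big(W_{i\pi_0}^3-W_{i\pi_0}/d\big)W_\pi y_\pi\\&+\sum_{m=2}^{k-2}\ \sum_{|\pi|=k-2,\ \pi_0=i}W_{i\pi_m}^2W_\pi y_\pi\ -\ \sum_{m=2}^{k-1}\ \sum_{|\pi|=k-1,\ \pi_m=i}W_{i\pi_0}W_\pi y_\pi .\end{aligned}$$

There are fewer than $2k$ sums over $\pi$ here. Each has the form $\sum_\pi f(W_{e(\pi)})W_\pi y_\pi$, where $e(\pi)$ is an edge at $i$ that does not belong to $\pi$. In the first sum, $e(\pi)$ extends $\pi$ to a path from $i$. In the others, it closes a cycle through $i$.

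Fix one such sum, and split each $f(W_{e(\pi)})$ into its mean and its centered part. Every resulting term is a constant times a product of independent centered variables, one for each edge of $\pi$ or of $\pi+e(\pi)$. Terms with different edge sets are therefore orthogonal.

Each nonempty edge set occurs at most twice. Indeed, the edges of $\pi$ determine $\pi$ up to reversal. The edges of $\pi+e(\pi)$ determine $\pi$ up to the direction in which the cycle, if there is one, is traversed. The empty edge set occurs only in the first sum with $k=3$, where its terms add up to $(By)_i$.

With that contribution removed, the second moment of the sum is at most
$$2\sum_\pi\mathbb E\big[f(W_{e(\pi)})^2\big]\,\omega_\pi y_\pi^2 .$$
Now sum over $i$, using Claim 4.1(a) and (c). In the first sum, $\mathbb Ef^2\le16/n^2$ and each path occurs for at most $n$ values of $i$. In the others, $\mathbb Ef^2\le2/n$ and each path occurs for one value of $i$. By (6.2), the total is at most $32\|y\|^2/n$ in either case.

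The triangle inequality in $L^2$ gives the first claim. For the second, sum over the coordinate vectors $y$ and use $\|B\|_F\le2$. ∎

### 6.2 Few negative eigenvalues

**Lemma 6.2.** *There is a constant $C_0$ such that, with probability at least $0.9$, we have $\pm W\preceq C_0I+D$, and the negative eigenvalues of $H_t(W)$ sum to at least $-C_0$.*

*Proof.* For complex $|s|<1$, let
$$\Phi(s)=\frac{H_s(W)R(s)}{1-s^2/d}=I+E(s),\qquad E(s)=\frac{\sum_{k\ge3}s^kF_k}{1-s^2/d}.$$
Applying $\log z\le(z^2-1)/2$ to the singular values of $\Phi(s)$ gives
$$\log|\det\Phi(s)|\le\operatorname{Re}\operatorname{Tr}E(s)+\tfrac12\|E(s)\|_F^2 .$$
Average this over the circle $|s|=r:=\sqrt t$. The first term averages to zero, since $E$ is holomorphic and $E(0)=0$. By Jensen's formula and Parseval's identity, the zeros $z$ of $\det\Phi$ in the disc satisfy
$$\sum_z\log\frac r{|z|}\le\frac1{2(1-t)^2}\sum_{k\ge3}t^k\|F_k\|_F^2 .$$
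By Lemma 6.1 and Markov's inequality, the right side is at most a constant $K$ with probability at least $0.9$. Assume this event.

Since $R$ is a polynomial, every zero of $\det H_s(W)$ in the disc is a zero of $\det\Phi$ of at least the same multiplicity. So $\det H_s(W)$ has no zero with $|s|\le s_0:=te^{-K}$, and it has at most $K/\log(r/t)$ zeros with $|s|\le t$.

For real $s\in[-t,t]$, the ordered eigenvalues of $H_s(W)$ are Lipschitz in $s$ and equal $1$ at $s=0$. None vanishes on $[-s_0,s_0]$, so $H_{\pm s_0}(W)\succ0$. Hence
$$\pm W\preceq s_0^{-1}I+s_0D .$$
This proves the first claim. As $s_0\le t$, it also gives $H_t(W)\succeq-tW+t^2D\succeq-e^KI$.

An eigenvalue that is negative at $t$ vanishes somewhere in $(0,t)$. If $j$ eigenvalues vanish at the same point $s_1$, then $|\det H_s(W)|/|s-s_1|^j$ is bounded for real $s$ near $s_1$, so $s_1$ is a zero of multiplicity at least $j$. Thus $H_t(W)$ has at most $K/\log(r/t)$ negative eigenvalues, each at least $-e^K$. ∎

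### 6.3 The test vector

**Lemma 6.3.** *For suitable constants $C$ and $\gamma$, item 3 of Lemma 5.2 holds with probability at least $0.9$.*

*Proof.* Let $v=\sum_{k=0}^\ell t^kP_k\bar x$, where $\ell\ge2$ is a constant chosen below. In this proof, the constants in $O(\cdot)$ do not depend on $\ell$.

By (6.1) and (6.2), for $k\ge1$ we have $\mathbb E\|P_k\bar x\|^2\le2$ and $\mathbb E\langle\bar x,P_k\bar x\rangle^2\le2/n$. Hence
$$\mathbb E\|v\|^2=O(1),\qquad\mathbb E(\langle v,\bar x\rangle-1)^2=O(1/n).\tag{6.3}$$

*The image of $v$.* Collecting powers of $t$,
$$H_t(W)v=\sum_{k=0}^{\ell+1}t^kF_k\bar x-t^{\ell+1}P_{\ell+1}\bar x+t^{\ell+2}(D-I/d)P_\ell\bar x .$$
To bound the last term, write $(P_\ell\bar x)_i=\sum_\pi W_{i\pi_0}W_\pi\bar x_\pi$, over paths of length $\ell-1$ that avoid $i$. Conditionally on row $i$ of $W$, its second moment is at most $2D_{ii}/n$ by (6.1). So by Claim 4.1(b),
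$$\mathbb E\|(D-I/d)P_\ell\bar x\|^2\le\frac2n\sum_i\mathbb E\big[(D_{ii}+1)^2D_{ii}\big]=O(1).$$
By Lemma 6.1 and Claim 4.1(d), the sum over $k$ equals $(1-t^2/d+t^3\kappa)\bar x$, up to an error of mean square $O(1/n)$. Together with (6.3), this gives
$$\mathbb E\|Mv-b\bar x\|^2=O(t^{2\ell}+1/n),\qquad b=t\lambda-1+t^2/d-t^3\kappa .$$
The bound on $\kappa$ shows that, for large $n$,
$$4\ \ge\ b\ \ge\ (t\lambda-1)(1-t^2/d)-2/n\ \ge\ b_0:=\tfrac12(t\lambda-1)(1-t^2).$$
We have $b_0>0$ because $t<1<t\lambda$. This is where the KS condition is used.

*Delocalization.* Expand $\mathbb E(P_kx^*)_i^4$ over quadruples of paths starting at $i$. If the union of a quadruple has $m$ edges, its contribution has modulus at most $(2/n)^m$ by Claim 4.1(a). The union is connected, so it has at most $m$ vertices besides $i$. The number of such quadruples is therefore at most $n^m$ times a function of $k$. As $m\le4k$, it follows that $\mathbb E[n\sum_iv_i^4]$ is bounded by a function of $\ell$.

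*Conclusion.* By Markov's inequality, with probability at least $0.9$,
$$\|v\|\le C_1,\qquad\langle v,\bar x\rangle\ge\tfrac12,\qquad\|Mv-b\bar x\|\le C_1(t^\ell+n^{-1/2}),\qquad\nu(vv^\top)\le C_2(\ell),$$
where $C_1\ge1$ does not depend on $\ell$. Put $\gamma=b_0/(4C_1^2)$, and fix $\ell$ and $n_0$ so that the third bound is at most $\gamma/8$. Then $\frac12\le\|v\|\le C_1$ and
$$v^\top Mv\ge b_0/2-C_1\gamma/8\ge b_0/4 .$$
So $u=v/\|v\|$ and $a=b/\|v\|$ satisfy item 3 for any $C\ge\max\{8,2C_2(\ell)\}$. ∎

**Proof of Lemma 5.2.** By Claim 4.1(b), $\sum_i\exp(D_{ii})\le10e^2n$ with probability at least $0.9$. This event and those of Lemmas 6.2 and 6.3 hold together with probability at least $0.7$. Assume all three, and take $C$ large enough.

Item 3 is Lemma 6.3. Item 2 holds because Lemma 6.2 gives $\langle M,X\rangle\le t\lambda+C_0$ for $0\preceq X\preceq I$.

For item 1, (4.1) shows that $Y^0-W$ has operator norm at most $\lambda$ and rows of norm at most $\lambda/\sqrt n$. Hence $Q=(C_0+4)I+2D$ dominates $Y^0$, and $\sum_i\exp(Q_{ii}/2)=O(n)$. Since $\max_iD_{ii}=O(\log n)$, the bound on the rows also gives $\|D(Y^0)-D\|=o(1)$. Therefore
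$$M+H_t(Y^0)=(t\lambda/n)I+t^2\big(D(Y^0)-D\big)$$
has norm $o(1)$. ∎

## A Rounding

We use truncated Gaussian rounding, as in Charikar and Wirth [CW04].

**Lemma A.1.** *Let $X\in\mathcal K_L$ satisfy $\bar x^\top X\bar x\ge c>0$, and put $\tau=4L^2/\sqrt c$. Sample $g\sim\mathcal N(0,nX)$, and let $g'$ be $g$ with its entries clipped to $[-\tau,\tau]$. Given $g$, choose independent signs $\hat x_i$ with means $g'_i/\tau$. Then*
$$\mathbb E\langle\hat x,x^*\rangle^2\ge\frac{c^2}{64L^4}\,n^2 .$$

*Proof.* We have $\mathbb E\langle g,x^*\rangle^2\ge cn^2$ and $\sum_i\mathbb Eg_i^4=3n^2\sum_iX_{ii}^2\le3L^4n$. Since $|g_i-g_i'|\le g_i^2/\tau$,
$$\mathbb E\langle g-g',x^*\rangle^2\le n\,\mathbb E\|g-g'\|^2\le3L^4n^2/\tau^2\le cn^2/4 .$$
The triangle inequality in $L^2$ gives $\mathbb E\langle g',x^*\rangle^2\ge cn^2/4$. By convexity, $\mathbb E\langle\hat x,x^*\rangle^2\ge\mathbb E\langle g',x^*\rangle^2/\tau^2$, which proves the claim. ∎

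## B Robust $\mathbb Z_2$ Synchronization

**Proof of Theorem 1.5.** Assume $\delta\le1$ and let $\lambda=\sqrt{1+\delta}\le\sigma$. Replace the input $A$ by $(\lambda/\sigma)A+\sqrt{1-\lambda^2/\sigma^2}\,N'$, where $N'$ is a fresh copy of $N$. This reduces the problem to the case $\sigma=\lambda$.

Symmetrize the result, zero its diagonal and divide by $n$ to obtain $Y$. The uncorrupted counterpart $Y^0$ satisfies (4.1) with independent entries $W_{ij}\sim\mathcal N(0,1/n)$.

Read $1/d$ as $0$ throughout. Then Claim 4.1 holds for $n\ge4$, whether or not $x^*$ is balanced. Part (a) is immediate. Parts (b), (c) and (d) follow from
$$\mathbb E\exp(D_{ii})=(1-2/n)^{-(n-1)/2}\le e^2,\qquad\mathbb EW_{ij}^6=15/n^3,\qquad B=0 .$$
Sections 5 and 6 use only (4.1), Claim 4.1, the independence and centering of the entries of $W$, and the fact that $Y$ and $Y^0$ agree on the uncorrupted indices. They therefore apply unchanged. ∎
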